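# Cross-Normalized Targets for Structured Prediction: The Price of the Bayes Decision Rule with Finitely Many References

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward augmented maximum likelihood (RAML) and softmax Q-distribution maximum likelihood (SQDML) turn the references of an input into a target distribution for likelihood training. Ma et al. (2017) observed that the temperature trades closeness to the Bayes decision rule against the predictive power of this target. We ask how much of the trade-off is unavoidable when each input has $m$ references, and answer up to absolute constants, over all ways of building a target. For $N$ outputs and rewards in $[0,1]$, we construct a target whose expectation ranks outputs exactly by conditional reward and whose samples have regret $O(\log N/\sqrt m)$. It takes its weights from one half of the references and its partition function from the other. This rate is optimal whenever the mode must be the Bayes decision, although $\sqrt{\log N/m}$ is attainable without that requirement. We also determine the optimal rate at every intermediate decoding error. For sentences of length $L$, exact decoding has optimal regret of order $\sqrt{L/m}$ in sequence labeling and, for large $m$, of order $L\log L/\sqrt m$ in non-projective dependency parsing.

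## 1 Introduction

Structured predictors are commonly trained by likelihood, decoded by taking the most probable output, and evaluated by a task-specific reward. RAML (Norouzi et al., 2016) brings the reward into training by replacing each reference with a distribution over nearby outputs. Ma et al. (2017) interpreted this as an approximation to the *softmax Q-distribution*, whose mode is the Bayes decision. They proposed SQDML, which pools the references of an input before exponentiating the reward. They also noted that a high temperature reduces RAML's approximation error but pushes the target towards the uniform distribution.

Several lines of work bear on this tension. Calibration theory identifies surrogate losses that recover the Bayes decision (Ramaswamy & Agarwal, 2016), and shows that consistency can hide constants as large as the output space (Osokin et al., 2017). Casalaina-Martin et al. (2017) study losses that see several labels, and derive lower bounds from the fact that their expectations are polynomials. Dughmi et al. (2017) sample exactly from a softmax of $N$ unknown means at inverse temperature $\lambda$. They use an unbounded number of observations, $O(\lambda^4N^2\log(\lambda N))$ in expectation. Epasto et al. (2020) give optimal trade-offs between accuracy and smoothness for soft-max functions of known values.

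None of these results gives the best target for a fixed number of references. This is the usual situation: a larger captioning corpus has more images, but still about five captions for each. The asymptotic guarantee of SQDML needs the number of references *per input* to grow.

This paper makes three contributions.

1. We introduce *cross-normalization*, which gives the exact Bayes decision for every reward and every number $m$ of references, with sampling regret $O(\log N/\sqrt m)$ (§3.2).
2. We determine the optimal trade-off between decoding error and sampling regret (§3.4). In particular, exact decoding raises the worst-case number of references needed for a small constant regret from $\Theta(\log N)$ to $\Theta(\log^2N)$.
3. We determine the price of exact decoding for token accuracy and unlabeled attachment score, two rewards used by Ma et al. (§4).

## 2 Background

### 2.1 Notations

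Let $\mathcal Y$ be an output space with $|\mathcal Y|\le N$, where $N\ge2$, and let $r:\mathcal Y\times\mathcal Y\to[0,1]$ be a reward. We fix an input and drop it from the notation. Its references $Y_1,\dots,Y_m$ are independent draws from an unknown distribution $P$. The *conditional reward* and the *gap* of an output $z$ are
$$R_P(z)=\sum_yP(y)\,r(z,y),\qquad \Delta_P(z)=\max_{z'}R_P(z')-R_P(z).$$
A *Bayes decision* is an output with gap zero. We use the same formula for $R_P$ when $P$ is a signed measure. Logarithms are natural, $\mathbb I$ is the indicator function, and $\mathbf 1_y$ is the point mass at $y$. The symbol $\asymp$ denotes equality up to absolute constant factors.

### 2.2 Maximum Likelihood with a Target Distribution

A *target* is any map $K$ from $m$ references to a probability distribution $K(\cdot\,|\,y_{1:m})$ on $\mathcal Y$. Training minimizes the cross-entropy between the target and the model. Over all model distributions, the expected cross-entropy is minimized by
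$$F_P(z)=\mathbb E\,K(z\,|\,Y_{1:m}).$$

Maximum likelihood uses the empirical distribution of the references as its target. RAML averages the payoff distributions $q(z|y_i)\propto e^{r(z,y_i)/\tau}$. SQDML uses
$$K(z\,|\,y_{1:m})\propto\exp\Big(\frac1{m\tau}\sum_{i=1}^m r(z,y_i)\Big),$$
the empirical version of the softmax Q-distribution $Q(z)\propto e^{R_P(z)/\tau}$.

### 2.3 Approximation Error and Predictive Power

We measure the two sides of the trade-off by the *decoding error* and the *sampling regret*:
$$\mathrm{err}(K)=\sup_P\ \max_{z\in\arg\max F_P}\Delta_P(z),\qquad \mathrm{reg}(K)=\sup_P\sum_zF_P(z)\Delta_P(z).$$
We call $K$ *consistent* if $\mathrm{err}(K)=0$. Sampling regret measures how much of the target's mass lies on good outputs. It also tolerates imperfect training: a model within total variation $\xi$ of $F_P$ generates outputs with expected gap at most $\mathrm{reg}(K)+\xi$.

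Each quantity is easy to control separately. The point mass on an empirical reward maximizer has regret $O(\sqrt{\log N/m})$. The linear target
$$K(z|y)=\frac1{|\mathcal Y|}\Big(1+r(z,y)-\frac1{|\mathcal Y|}\sum_{z'}r(z',y)\Big)\tag{1}$$
is consistent with a single reference, but it never exceeds twice the uniform distribution.

**Open Problems.** We address three questions. i) Can a target be consistent and have small regret with finitely many references? ii) What is the smallest regret compatible with a given decoding error? iii) How does the answer depend on the structure of the task?

## 3 Cross-Normalized Target Estimation

We first examine SQDML (§3.1). We then construct a consistent target (§3.2) and a relaxation of it (§3.3), and show that together they are optimal (§3.4).

### 3.1 SQDML with Finitely Many References

Tuning the temperature does not answer the first question.

**Theorem 1.** *For every odd $m$ there is a reward on three outputs for which SQDML has $\mathrm{err}\ge1/(9m^2)$ at every $\tau\le1$, and $\mathrm{reg}\ge1/7$ at every $\tau\ge1$.*

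The cause (proof in Appendix A.1) is that the numerator and the partition function use the same references. Their correlation distorts different outputs by different amounts.

### 3.2 Cross-Normalization

Take $2n$ references, arranged in $n$ pairs. For a collection $A$ of $n$ references, define
$$W_A(z)=\prod_{y\in A}\Big(1+\frac{r(z,y)}{\sqrt n}\Big),\qquad Z_A=\sum_zW_A(z).$$
A *split* puts one member of each pair in $A$ and the other in $B$. The *cross-normalized weights* average over the $2^n$ splits:
$$C(z)=e^{-1/2}\;\mathbb E_{\rm split}\Big[\frac{W_A(z)}{Z_B}\Big].\tag{2}$$
For each split, $A$ and $B$ are independent. The expectation of $C$ over the references is therefore exactly proportional to
$$\pi_n(z)\propto\big(1+R_P(z)/\sqrt n\big)^n.\tag{3}$$
This distribution has the same ranking as $Q$, and is pointwise within a factor $e^{1/2}$ of $Q$ at $\tau=1/\sqrt n$.

A single split can have enormous total weight. The key fact is that the average cannot: for *every* list of references, the mass $|C|=\sum_zC(z)$ lies in $[e^{-1/2},1]$ (Lemma 6).

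We pass the missing mass to smaller blocks. For $m\ge2$, let $J$ be the largest integer with $2^{J+2}-2\le m$. For $i=0,\dots,J$, compute $C_i$ by (2) from its own block of $2n_i$ references, where $n_i=2^{J-i}$. The *cross-normalized target* is
$$K=\sum_{i=0}^J\Big(\prod_{j<i}(1-|C_j|)\Big)C_i+\Big(\prod_{j\le J}(1-|C_j|)\Big)\mathrm{Unif}(\mathcal Y).\tag{4}$$
For $m=1$ we use (1).

**Theorem 2.** *For every reward, every $m\ge1$ and every $P$, the cross-normalized target has the following properties.*

*(i) $F_P(z)>F_P(z')$ if and only if $R_P(z)>R_P(z')$. In particular, the target is consistent.*

*(ii) $\sum_zF_P(z)\Delta_P(z)\le14\log N/\sqrt m$.*

*(iii) For every Bayes decision $z^*$ and every $z$,*
$$F_P(z^*)-F_P(z)\ge\frac{\min\{1,\sqrt m\,\Delta_P(z)\}}{11N}.$$

The proof is in Appendix A.2. The ingredients have precedents. Product weights of this form appear in minibatch Gibbs sampling (Zhang & De Sa, 2019). An unknown common factor also cancels in the Bernoulli race of Dughmi et al. (2017), and swapping within pairs is classical symmetrization. The new step is the bound on $|C|$, which makes a fixed budget possible.

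### 3.3 Screening

A small decoding error $\varepsilon>0$ can buy a smaller regret. Write
$$\bar\varepsilon=\min\{1,\varepsilon\sqrt m\}.$$
For $m\ge2$, compute empirical rewards $\hat R$ from the first $m_1=\lfloor m/2\rfloor$ references, and keep
$$S=\{z:\hat R(z)\ge\max\hat R-2t\},\qquad t=\sqrt{\frac{\log(64N^2/\bar\varepsilon)}{2m_1}}.$$
The *screened target* applies the construction of §3.2 to the remaining references, with outputs restricted to $S$.

**Theorem 3.** *The screened target has $\mathrm{err}\le\varepsilon$ and $\mathrm{reg}\le4t$.*

The proof is in Appendix A.3. The regret grows only as $\sqrt{\log(1/\varepsilon)}$. By Theorem 1, SQDML has no comparable guarantee.

### 3.4 Analysis and Discussion of the Trade-off

The best regret achievable at decoding error $\varepsilon$ is
$$\rho_m(r,\varepsilon)=\inf\{\mathrm{reg}(K):\mathrm{err}(K)\le\varepsilon\},$$
where $K$ may be tailored to $r$ in any way. Our main result determines its worst case.

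**Theorem 4.** *For all $m\ge1$, $N\ge2$ and $\varepsilon\ge0$,*
$$\sup_{r:\,|\mathcal Y|\le N}\rho_m(r,\varepsilon)\ \asymp\ \min\Big\{1,\ \frac{\log N}{\sqrt m},\ \sqrt{\frac{\log(N/\bar\varepsilon)}m}\Big\},$$
*where the last term is infinite when $\varepsilon=0$.*

Theorem 4 (proof in Appendix A.4) has three regimes. Down to $\varepsilon=N^{-O(1)}/\sqrt m$, accurate decoding costs only a constant factor in regret. Below that, the regret grows like $\sqrt{\log(1/\bar\varepsilon)/m}$. Once $\log(1/\bar\varepsilon)$ reaches $\log^2N$, exact consistency costs nothing further.

The lower bound rests on a rigidity property. A consistent target must give equal mass to two outputs that are alone in first place. Since $F_P$ is a polynomial in $P$, it must then give them equal mass whenever their rewards tie, even far below the top. We arrange outputs in about $\log N$ levels of geometrically increasing size, with rewards about $1/\sqrt m$ apart. Ties between neighboring levels then push mass to the worst level.

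The closest earlier lower bound is that of Epasto et al. (2020). They show that a soft-max function with regret $\rho$ has $(\ell_\infty,\ell_1)$-Lipschitz constant $\Omega(\log N/\rho)$. That result concerns functions of the reward vector alone, whereas $F_P$ may depend on all of $P$. The distinction matters, since empirical reward maximization beats the rate $\log N/\sqrt m$.

Theorem 4 concerns normalized targets decoded by their mode. It does not restrict unnormalized example weights, or minimum Bayes risk decoding (Kumar & Byrne, 2004).

## 4 Results on Structured Prediction

The hard rewards behind Theorem 4 are artificial. We now show that consistency also has a price for standard rewards.

### 4.1 Setup

Both tasks concern a sentence of $L$ words, with reward $r(z,y)=\frac1L\sum_i\mathbb I(z_i=y_i)$.

**Sequence Labeling.** Here $\mathcal Y=\{1,\dots,\kappa\}^L$ with $\kappa\ge2$, and $r$ is token accuracy.

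**Dependency Parsing.** Here $\mathcal Y$ contains all dependency trees, projective or not, in which exactly one word attaches to the root. The coordinate $z_i$ is the head of word $i$, and $r$ is the unlabeled attachment score.

### 4.2 Main Results

**Theorem 5.**

*(i) Without a constraint on decoding, both tasks have $\rho_m(r,1)\le2/\sqrt m$.*

*(ii) For sequence labeling, $\rho_m(r,0)\asymp\min\{1,\sqrt{L/m}\}$ for all $L$, $m$ and $\kappa$.*

*(iii) For dependency parsing with $L\ge768$, there is an $m_0(L)$ such that $\rho_m(r,0)\asymp L\log L/\sqrt m$ for all $m\ge m_0(L)$.*

The proof is in Appendix B. For labeling, an optimal target gives each position its own references and takes a plurality vote. Sharing references among positions cannot improve the rate without losing consistency.

For parsing, $|\mathcal Y|=L^{L-1}$, so attachment score attains the worst case of Theorem 4 and cross-normalization is rate-optimal. The two rewards have the same formula. The difference in rates comes entirely from the tree constraint.

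## 5 Conclusion

With finitely many references, likelihood training can have the exact Bayes decision as its mode while concentrating on good outputs. The optimal worst-case regret is of order $\log N/\sqrt m$, and screening gives the rest of the trade-off. These results concern population targets and unrestricted models. We have not addressed efficient evaluation of (4) on large output spaces, or the rate for parsing when $m$ is small.

# Appendix

## A Cross-Normalized Target Estimation

For every target, data processing and Pinsker's inequality give
$$\mathrm{KL}(F_P\|F_{P'})\le m\chi^2(P\|P'),\qquad \mathrm{TV}(F_P,F_{P'})\le\sqrt{m\chi^2(P\|P')/2},\tag{5}$$
where $\chi^2(P\|P')=\sum_y(P(y)-P'(y))^2/P'(y)$.

### A.1 Proof of Theorem 1

Let $\mathcal Y=\{+,-,0\}$ and $g=1/(9m^2)$. Set $r(\pm,y)=\mathbb I(y=\pm)$ and $r(0,y)=\frac12+g$.

Let $\tau\le1$ and let $P$ be uniform on $\{+,-\}$. The empirical rewards of $\pm$ are $\frac12\pm D$, and $|D|\ge1/(2m)$ because $m$ is odd. By Jensen's inequality,
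$$\cosh(D/\tau)\ge(\cosh D)^{1/\tau}\ge\big(1+1/(8m^2)\big)^{1/\tau}>e^{g/\tau}.$$
Hence $K(0)=\big(1+2e^{-g/\tau}\cosh(D/\tau)\big)^{-1}<1/3$ for every sample. So $0$ is not a mode of $F_P$, and both other outputs have gap $g$.

For $\tau\ge1$, take $P=\mathbf 1_+$. The output $-$ has gap 1 and mass at least $1/(1+2e)>1/7$. ∎

### A.2 Proof of Theorem 2

We use the following form of the bounded differences inequality (McDiarmid, 1989). If changing one of $n$ independent arguments changes $f$ by at most $c$, then $\mathbb E e^{f-\mathbb Ef}\le e^{nc^2/8}$.

**Lemma 6.** *For every list of $2n$ references, $e^{-1/2}\le|C|\le1$.*

*Proof.* Fix the references, and view $f=\log Z_A-\log Z_B$ as a function of the $n$ fair bits that determine the split. Then $|C|=e^{-1/2}\,\mathbb Ee^f$. Flipping all the bits negates $f$, so $\mathbb Ef=0$, and Jensen's inequality gives $\mathbb Ee^f\ge1$.

Flipping one bit replaces one factor of each $W_A(z)$ by another, and both lie in $[1,1+n^{-1/2}]$. So $\log Z_A$ changes by at most $n^{-1/2}$, and the same holds for $\log Z_B$. Taking $c=2/\sqrt n$ gives $\mathbb Ee^f\le e^{1/2}$. ∎

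**Lemma 7.** *If $z^*$ is a Bayes decision, then*
$$\pi_n(z)\le\pi_n(z^*)\,e^{-\sqrt n\Delta_P(z)/2},\qquad\sum_z\pi_n(z)\Delta_P(z)\le\frac{2\log N}{\sqrt n}.$$

*Proof.* The derivative of $u\mapsto n\log(1+u/\sqrt n)$ is at least $\sqrt n/2$ on $[0,1]$, which gives the first bound. It follows that $\sqrt n\Delta_P(z)/2\le-\log\pi_n(z)$. Average over $\pi_n$, whose entropy is at most $\log N$. ∎

**Proof of Theorem 2.** For $m=1$, the target (1) satisfies $F_P(z)-F_P(z')=(R_P(z)-R_P(z'))/|\mathcal Y|$. This gives (i) and (iii), and (ii) is trivial.

Let $m\ge2$. By Lemma 6, (4) is a probability distribution. For a fixed split, independence gives
$$\mathbb E\big[W_A(z)/Z_B\big]=\big(1+R_P(z)/\sqrt n\big)^n\,\mathbb E[1/Z_B].$$
Thus $\mathbb EC_i=a_i\pi_{n_i}$, where $a_i=\mathbb E|C_i|\in[e^{-1/2},1]$. The blocks are independent, so
$$F_P=\sum_{i=0}^Ja_i\Big(\prod_{j<i}(1-a_j)\Big)\pi_{n_i}+\Big(\prod_{j\le J}(1-a_j)\Big)\mathrm{Unif}(\mathcal Y).$$
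Each $\pi_{n_i}(z)$ is strictly increasing in $R_P(z)$, and $a_0>0$. This proves (i).

Maximality of $J$ gives $n_0>m/8$, and $1-a_j<0.4$. Treat the uniform component as term $J+1$, whose regret is at most $1\le2\sqrt2\log N$. By Lemma 7 the total regret is at most
$$\frac{2\log N}{\sqrt{n_0}}\sum_{i\ge0}\big(0.4\sqrt2\big)^i\le\frac{14\log N}{\sqrt m}.$$

For (iii), keep only the term $i=0$. Since $\pi_{n_0}(z^*)\ge1/N$ and $\sqrt{n_0}/2\ge\sqrt m/6$,
$$F_P(z^*)-F_P(z)\ge\frac{e^{-1/2}}N\Big(1-e^{-\sqrt m\Delta_P(z)/6}\Big).$$
Finally, $1-e^{-u/6}\ge(1-e^{-1/6})\min\{1,u\}$ and $e^{-1/2}(1-e^{-1/6})>1/11$. ∎

The same proof applies when outputs are restricted to a nonempty set $S\subseteq\mathcal Y$, with gaps measured within $S$.

### A.3 Proof of Theorem 3

Let $D=\max_z|\hat R(z)-R_P(z)|$ and $\alpha=\bar\varepsilon/(32N)$. Hoeffding's inequality and its maximal form give
$$\Pr(D>t)\le2Ne^{-2m_1t^2}=\alpha,\qquad\mathbb ED\le\sqrt{\log(2N)/(2m_1)}\le t.$$
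Every $z\in S$ has gap at most $2t+2D$, so the regret is at most $4t$.

Fix a Bayes decision $z^*$ and an output $z$ with $\Delta_P(z)>\varepsilon$. Condition on the first $m_1$ references. If $D\le t$, then $z^*\in S$, and the expected mass of $z^*$ exceeds that of $z$ by at least
$$\frac{\min\{1,\varepsilon\sqrt{m/2}\}}{11N}\ge2\alpha.$$
For $z\in S$ this is Theorem 2(iii). For $z\notin S$ it holds because $z^*$ has expected mass at least $1/N$. Therefore
$$F_P(z^*)-F_P(z)\ge2\alpha(1-\alpha)-\alpha>0,$$
and $z$ is not a mode. ∎

### A.4 Proof of Theorem 4

The first lemma is the classical lower bound by Assouad's method, included for completeness.

**Lemma 8.** *Let $d=\lfloor\log_2N\rfloor$. There is a reward on $2^d$ outputs for which every target has regret at least $\frac1{16}\min\{1,\sqrt{d/m}\}$.*

*Proof.* Let $\mathcal Y=\{\pm1\}^d$. Name $2d$ of its elements $(i,b)$, with $1\le i\le d$ and $b=\pm1$. Set $r(z,(i,b))=\mathbb I(z_i=b)$, and let all other rewards be zero. For $\sigma\in\{\pm1\}^d$, put
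$$P_\sigma(i,b)=\frac{1+\gamma\sigma_ib}{2d},\qquad\gamma=\tfrac14\min\{1,\sqrt{d/m}\}.$$
The gap of $z$ is $\gamma/d$ times its Hamming distance from $\sigma$. Neighboring $\sigma$ have $\chi^2\le8\gamma^2/d$, so (5) gives total variation at most $1/2$. Averaged over $\sigma$, each coordinate of $z\sim F_{P_\sigma}$ is therefore wrong with probability at least $1/4$. The average regret is at least $\gamma/4$. ∎

The next lemma is a standard extrapolation estimate. It will carry an approximate tie away from first place.

**Lemma 9.** *Let $f$ be a polynomial with $|f(s)|\le e^{m|s|^2/2}$ on $\mathbb C$ and $|f|\le\alpha$ on $[s_0,2s_0]$, where $s_0>0$. For every integer $d\ge1$,*
$$|f(0)|\le8^d\alpha+3^{-d}e^{32ms_0^2}.$$

*Proof.* Let $p$ be the polynomial of degree at most $d$ interpolating $f$ at $s_i=s_0(1+i/d)$, for $i=0,\dots,d$. The $i$-th forward difference of these values is at most $2^i\alpha$ in modulus. The origin lies $d$ steps to the left of $s_0$, so Newton's formula gives
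$$|p(0)|\le\sum_{i=0}^d\binom{d+i-1}i2^i\alpha\le2^d\binom{2d}d\alpha\le8^d\alpha.$$
With $w(s)=\prod_i(s-s_i)$, Hermite's remainder formula reads
$$f(0)-p(0)=\frac1{2\pi\mathrm i}\oint_{|s|=8s_0}\frac{w(0)}{w(s)}\frac{f(s)}s\,ds.$$
On this circle $|w(0)/w(s)|\le3^{-d-1}$ and $|f|\le e^{32ms_0^2}$. ∎

**Lemma 10.** *Let $k$ be an integer with $6\le k\le\sqrt m$, and let $\varepsilon=e^{-3k^2}/\sqrt m$. There is a reward on $8^{k+1}$ outputs with $\rho_m(r,\varepsilon)\ge k/(500\sqrt m)$.*

*Proof.* **The reward.** Put $\delta=1/(200\sqrt m)$ and $M=2\cdot8^k$. Choose disjoint levels $\Lambda_0,\dots,\Lambda_k\subset\mathcal Y$ with $|\Lambda_j|=8^j$. Give each $z$ in their union $\Lambda$ its own row $(h_z(1),\dots,h_z(M))$ of an $M\times M$ Hadamard matrix. Set $h_z(0)=(-1)^j$ for $z\in\Lambda_j$.

Name $2M+2$ elements of $\mathcal Y$ as $(\sigma,a)$, with $\sigma=\pm1$ and $0\le a\le M$. Define
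$$r(z,(\sigma,a))=\tfrac12-j\delta+\tfrac14\sigma h_z(a)\qquad(z\in\Lambda_j),$$
and let all other rewards be zero. For $|t|\le1$ and $\theta\in\mathbb R^\Lambda$ with $\|\theta\|_1\le1$, let
$$P_{t,\theta}(\sigma,0)=\frac{1+\sigma t}4,\qquad P_{t,\theta}(\sigma,a)=\frac{1+\sigma\sum_x\theta_xh_x(a)}{4M}\quad(a\ge1).$$
Orthogonality of the rows gives
$$R_{P_{t,\theta}}(z)=\tfrac12-j\delta+\tfrac18\big((-1)^jt+\theta_z\big)\qquad(z\in\Lambda_j).\tag{6}$$
At $\theta=0$ and $t=t_j:=(-1)^{j+1}4\delta$, levels $j$ and $j+1$ tie.

**Ties in first place.** Let $\mathrm{err}(K)\le\varepsilon$. Fix $j<k$, $z\in\Lambda_j$ and $z'\in\Lambda_{j+1}$. Let $P^s$ have $t=t_j$, $\theta_z=\theta_{z'}=s$ and all other $\theta_x=0$. Define the polynomial
$$f(s)=F_{P^s}(z)-F_{P^s}(z').$$
Put $s_0=24k\delta\le0.12$ and take $s\in[s_0,2s_0]$. By (6), $z$ and $z'$ tie and lead every other output by more than $\delta>\varepsilon$.

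Adding $16\varepsilon$ to $\theta_z$ gives every other output a gap above $\varepsilon$, so $z$ becomes the unique mode. Since $P^s(\sigma,a)\ge1/(8M)$, this perturbation has $\chi^2\le(16\varepsilon)^2$. By (5) it changes $F(z)-F(z')$ by at most $23\varepsilon\sqrt m$. The same argument applies to $z'$, so
$$|f(s)|\le23e^{-3k^2}\qquad(s_0\le s\le2s_0).$$

**Ties below first place.** For complex $\zeta$ we have $|1+\zeta|\le1+\operatorname{Re}\zeta+|\zeta|^2/2$. The average of $(h_z(a)+h_{z'}(a))^2$ over $a\ge1$ is 2. Hence $\sum_y|P^s(y)|\le1+|s|^2/2$ for complex $s$, and
$$|f(s)|\le\Big(\sum_y|P^s(y)|\Big)^m\le e^{m|s|^2/2}.$$
Since $32ms_0^2<0.47k^2$, Lemma 9 with $d=k^2$ gives
$$|f(0)|\le23\cdot8^{k^2}e^{-3k^2}+3^{-k^2}e^{0.47k^2}\le24e^{-k^2/2}\le8^{-k-1},$$
where the last step uses $k\ge6$. Averaging over $z$ and $z'$ yields
$$F_{P_{t_j,0}}(\Lambda_j)\le\tfrac18F_{P_{t_j,0}}(\Lambda_{j+1})+8^{j-k-1}.\tag{7}$$

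**The mass of the last level.** Write $P_\pm=P_{\pm4\delta,0}$. Let $E$ and $O$ be the unions of the even and odd levels with index below $k$. Summing (7) over each parity gives $F_{P_-}(E)\le1/4$ and $F_{P_+}(O)\le1/4$.

Also $\chi^2(P_+\|P_-)\le64\delta^2$, so (5) gives $\mathrm{TV}(F_{P_+},F_{P_-})<0.1$. Thus $F_{P_+}$ puts mass at least $0.4$ outside $E\cup O$. Every output there lies in $\Lambda_k$ or has reward zero, and so has gap at least $k\delta$. The regret is at least $0.4k\delta=k/(500\sqrt m)$. ∎

**Proof of Theorem 4.** The upper bound follows from Theorems 2 and 3 and $\mathrm{reg}\le1$. For $m=1$ the claimed rate is at least $\log2$, so Theorem 2 suffices.

For the lower bound, put
$$u=\min\{\sqrt m,\sqrt{\log N}\},\qquad v=\min\{\sqrt m,\log N,\sqrt{\log(1/\bar\varepsilon)}\}.$$
The claimed rate is at most $(u+v)/\sqrt m$. Lemma 8 gives a lower bound of order $u/\sqrt m$. If $v<21$, then $v\le26u$ and we are done.

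Otherwise let $k=\lfloor v/3\rfloor-1$. Then $6\le k\le\sqrt m$, $8^{k+1}\le N$, $\varepsilon\sqrt m\le e^{-3k^2}$ and $k\ge v/5$. Lemma 10 gives a lower bound of order $v/\sqrt m$. The larger of the two bounds proves the theorem. ∎

## B Results on Structured Prediction

Call distinct outputs $z,z'$ *adjacent* if no third output agrees, at every position, with one of the two.

**Lemma 11.** *In either task, let $K$ be consistent and let $z,z'$ be adjacent. Then $R_P(z)=R_P(z')$ implies $F_P(z)=F_P(z')$.*

*Proof.* Let $P^s=(1-s)(\mathbf 1_z+\mathbf 1_{z'})/2+sP$. At $s=0$, adjacency says that the Bayes decisions are exactly $z$ and $z'$. They tie for all $s$, so this remains true for small $s>0$.

Fix such an $s$. Mixing in an arbitrarily small amount of $\mathbf 1_z$ makes $z$ the unique Bayes decision, hence the unique mode. By continuity, $F_{P^s}(z)\ge F_{P^s}(z')$. The reverse inequality holds by symmetry. The polynomial $F_{P^s}(z)-F_{P^s}(z')$ therefore vanishes on an interval, and hence at $s=1$. ∎

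### B.1 Proof of Theorem 5(i) and (ii)

An empirical distribution $\hat p$ of $n$ draws from $p$ satisfies
$$\mathbb E\|\hat p-p\|_\infty\le\big(\mathbb E\|\hat p-p\|_2^2\big)^{1/2}\le n^{-1/2}.\tag{8}$$
Applying this at each position gives $\mathbb E\max_z|\hat R(z)-R_P(z)|\le m^{-1/2}$, where $\hat R$ uses all $m$ references. An empirical reward maximizer therefore has regret at most $2/\sqrt m$. This proves (i).

**Upper bound for labeling.** For $m<L$, use any consistent target. Otherwise give each position its own $n=\lfloor m/L\rfloor$ references and output their plurality label, breaking ties uniformly and independently. Then $F_P$ is a product over positions, and (8) bounds the regret by $2/\sqrt n$.

To check consistency, suppose labels $a,b$ have probabilities $p_a>p_b$ at some position. Let $w_a(c)$ be the probability that $a$ wins given the count vector $c$, and let $c'$ be $c$ with the counts of $a$ and $b$ exchanged. The difference of the two winning probabilities is
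$$\sum_{c:\,c_a>c_b}\big(\Pr(c)-\Pr(c')\big)\,w_a(c).$$
Every term is nonnegative, and the term with $c_a=n$ is positive. So every mode of $F_P$ uses a most probable label at each position.

**Lower bound for labeling.** Let $P_\gamma$ put mass $(1+\gamma)/2$ on $(1,\dots,1)$ and the rest on $(2,\dots,2)$. Let $X(z)$ be the number of 1s in $z$ minus the number of 2s.

By Lemma 11, $F_{P_0}$ is invariant under exchanging labels 1 and 2 at any single position. Given which positions carry these labels, $X$ is thus a sum of at most $L$ independent fair signs. Hence $\mathbb E_{F_{P_0}}e^{\lambda X}\le e^{\lambda^2L/2}$. The variational formula for KL divergence and (5) give
$$\mathbb E_{F_{P_\gamma}}X\le\inf_{\lambda>0}\Big(\frac{m\gamma^2}\lambda+\frac{\lambda L}2\Big)=\gamma\sqrt{2Lm}.$$
Take $\gamma=\min\{1,\sqrt{L/(8m)}\}$, so that this is at most $L/2$. At least $(L-X)/2$ positions have a label other than 1, and each adds at least $\gamma/L$ to the gap. The regret is at least $\gamma/4$. ∎

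### B.2 Proof of Theorem 5(iii)

The upper bound is Theorem 2 with $N=L^{L-1}$. For the lower bound, let $K$ be consistent. We build trees in which changing one attachment is coupled to reversing a long path.

**Two families of trees.** Put $n=\lfloor L/12\rfloor$ and $q=2n-1$. Partition the words into sets $U,H_0,H_1,H_2$ of sizes $n,q,n,q$ and a path $s_0,\dots,s_b$. Then $b-1=L-6n\ge L/2$. Allow only the following heads.

| Word | Allowed heads |
|---|---|
| $u\in U$ | the root, or a word of $H_0$ |
| $h\in H_i$ | $s_i$ |
| $s_0$ | a word of $U\cup H_1$ |
| $s_1$ | a word of $H_0\cup H_2$ |
| $s_i$, $2\le i<b$ | $s_{i-1}$ or $s_{i+1}$ |
| $s_b$ | $s_{b-1}$, or the root |

Let $T$ be the set of trees that use only allowed heads. The word attached to the root is either in $U$ or is $s_b$. In the first case, acyclicity determines the type of head of $s_b,s_{b-1},\dots,s_0$ in turn. In the second, it does so for $s_0,s_1,\dots,s_b$. This leaves two families.

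- *Left trees.* One $u\in U$ attaches to the root and is the head of $s_0$. The word $s_1$ and the rest of $U$ have arbitrary heads in $H_0$. Each $s_i$ with $i\ge2$ has head $s_{i-1}$.
- *Right trees.* The word $s_b$ attaches to the root, and $s_i$ has head $s_{i+1}$ for $2\le i<b$. The heads of $s_1$, of $s_0$ and of the words of $U$ are arbitrary in $H_2$, $H_1$ and $H_0$, respectively.

Let $\mu_{\mathsf L},\mu_{\mathsf R}$ be uniform on these families. Put $P_0=(\mu_{\mathsf L}+\mu_{\mathsf R})/2$ and $V=\mu_{\mathsf L}-\mu_{\mathsf R}$. By the choice of sizes, the head of each word is uniform on its allowed heads under $P_0$. The Bayes decisions of $P_0$ are therefore exactly $T$.

Under $V$, an edge into $u\in U$ has weight $1/n$ from the root and $-1/(nq)$ from $H_0$. Allowed edges into $s_0$, into $s_1$ and into $s_i$ for $i\ge2$ have weights $\pm1/n$, $\pm1/q$ and $\pm1$, with the positive sign on edges of left trees. All other edges have weight zero. Thus $R_V$ is constant on each family, and the left value exceeds the right value by some $\gamma\ge2(b-1)/L\ge1$.

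**Levels.** Let $k=\lfloor\log_8n\rfloor\ge2$. Choose disjoint $G_0,\dots,G_k\subset H_0$ with $|G_j|=8^j$, and let $G$ be their union. Fix $h^*\in H_2$. Give an edge cost $j$ if its head is in $G_j$, cost $nk$ if its head is in $(H_0\setminus G)\cup(H_2\setminus\{h^*\})$, and cost zero otherwise. Let $\ell(z)$ be the total cost of $z$.

There is a signed measure $W$ on $T$, of total mass zero, with $R_W=-\ell+\text{const}$ on $T$. To see this, let $e(z)$ be the edge indicator vector, so that $r(z,y)=\langle e(z),e(y)\rangle/L$. Project the cost vector orthogonally onto the span of $\{e(y)-e(y'):y,y'\in T\}$. This changes $\ell$ on $T$ only by a constant. Write $-L$ times the projection as $\sum_{y\in T}W(y)e(y)$ with $\sum_yW(y)=0$.

Now set
$$\delta=\frac1{32\sqrt m},\qquad P_\pm=P_0+\delta W\pm\delta V/\gamma.$$
Neither $W$ nor $V$ depends on $m$. For $m\ge m_0(L)$, therefore, $P_\pm$ are distributions with $P_\pm\ge P_0/2$, and every tree outside $T$ has gap at least $nk\delta$. On $T$,
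$$R_{P_\pm}(z)=\text{const}_\pm-\delta\ell(z)\pm\delta\,\mathbb I(z\text{ is left}).\tag{9}$$
Since $|V|=2P_0$, we have $\chi^2(P_+\|P_-)\le32\delta^2$. By (5), $\mathrm{TV}(F_{P_+},F_{P_-})\le1/8$.

**Ties.** Fix a bijection $\iota:U\to H_1$. For $u\in U$ and $a\in G^U$, define two trees.

- $\mathsf L(u,a)$ is the left tree in which $u$ attaches to the root, $s_1$ has head $a_u$, and every other $v\in U$ has head $a_v$.
- $\mathsf R(u,a)$ is the right tree in which $s_0$ has head $\iota(u)$, $s_1$ has head $h^*$, and every $v\in U$ has head $a_v$.

Both have cost $\sum_v\lambda(a_v)$, where $\lambda(h)=j$ for $h\in G_j$. Call these trees *regular*. Every other tree of $T$ has cost at least $nk$.

Suppose $a$ and $a'$ agree outside $u$. The edges of $\mathsf L(u,a)$ and $\mathsf R(u,a')$ are all allowed, and they contain only one left tree and only one right tree. So these two trees are adjacent.

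Let $\psi_j^\pm$ be the $F_{P_\pm}$-mass of all trees $\mathsf L(u,a)$ with $a_u\in G_j$. Let $\phi_j^\pm$ be the corresponding mass of the trees $\mathsf R(u,a)$. By (9), a left tree ties under $P_+$ with a right tree whose cost is one less, and under $P_-$ with one whose cost is one more. Apply Lemma 11 for each fixed $u$ and $(a_v)_{v\ne u}$, and sum. Since $|G_{j+1}|=8|G_j|$,
$$\psi_{j+1}^+=8\phi_j^+,\qquad\phi_{j+1}^-=8\psi_j^-\qquad(j<k).$$
Hence $\sum_{j<k}\phi_j^+\le1/8$ and $\sum_{j<k}\psi_j^-\le1/8$. The total variation bound gives $\sum_{j<k}\psi_j^+\le1/4$.

Let $\omega$ be the $F_{P_+}$-mass of all trees in $\mathcal Y$ that are not regular. Then $\omega+\phi_k^++\psi_k^+\ge5/8$. Since $\psi_k^+=8\phi_{k-1}^+$,
$$\omega+\phi_k^++\phi_{k-1}^+\ge5/64.\tag{10}$$

**Regret.** Some left tree has cost zero, so (9) gives $\Delta_{P_+}\ge\delta\ell$ on $T$. Every tree that is not regular therefore has gap at least $nk\delta$.

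For $u\ne u'$, the trees $\mathsf R(u,a)$ and $\mathsf R(u',a)$ differ in one head and have equal reward. By Lemma 11, $F_{P_+}(\mathsf R(u,a))$ does not depend on $u$. Consequently
$$\sum_{u,a}F_{P_+}(\mathsf R(u,a))\sum_v\lambda(a_v)=n\sum_{v,a}F_{P_+}(\mathsf R(v,a))\,\lambda(a_v)=n\sum_jj\phi_j^+.$$
Combining this with (10),
$$\mathrm{reg}(K)\ge\delta n\Big(k\omega+\sum_jj\phi_j^+\Big)\ge\frac5{64}\,\delta n(k-1).$$
The right-hand side is at least an absolute constant times $L\log L/\sqrt m$. ∎
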